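# Regularity, Strong Regularity and the Papini Condition in Best τ_C-Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo, Li and Yao asked whether τ_C-regularity implies strong τ_C-regularity, and whether it suffices to derive the Kolmogorov condition from the Papini condition. Both answers are negative, even for norms. We prove that all regular subsets (not necessarily closed) of a real Banach space are strongly regular if and only if the space is isometric to a $\mathcal C_\sigma$-space. For a finite-dimensional convex body $C$, the corresponding statement holds if and only if $C$ is a product of simplices. For the second question we construct a closed bounded counterexample in $L^1[0,1]$; it is not an existence set. We also determine when the Papini condition is sufficient for all regular sets, both for strictly convex $C$ and for the spaces $L^q(\mu)$ with σ-finite $\mu$.

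**Keywords:** best τ_C-approximation; regular set; strongly regular set; Papini condition; $\mathcal C_\sigma$-space.

**Mathematics Subject Classification:** 41A65, 46B04

## 1 Introduction

Throughout, $X\neq\{0\}$ is a real normed space, $C\subseteq X$ is a closed bounded convex set with $0\in\operatorname{int}C$, and
$$p(x)=\inf\{t>0:x\in tC\}$$
is its Minkowski function. Given a nonempty set $G\subseteq X$ and a point $x\in X$, a minimizer of $p(g-x)$ over $g\in G$ is a best τ_C-approximation to $x$ from $G$; see [7]. The set of minimizers is denoted by $\mathrm P_G^C(x)$.

Two first-order conditions are attached to this problem. The Kolmogorov condition is always sufficient for optimality, and the Papini condition [12] is always necessary. For norms, the sets for which the Kolmogorov condition is also necessary are the regular sets of Brosowski and Wegmann; see [3, 4]. Strongly regular sets were introduced in [15].

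Luo, Li and Yao [11] carried these notions over to Minkowski functions and proved that the two conditions are equivalent under strong regularity. They left two questions open, even for the unit ball.

1. Does regularity imply strong regularity [11, Remark 3.2]?
2. Does the Papini condition imply the Kolmogorov condition under regularity alone [11, Remark 3.4]?

Our first aim is to find where Question 1 has a positive answer for all sets. As in [11], sets are not assumed to be closed. Section 3 gives a criterion valid for every $C$, followed by two classifications. Among unit balls of Banach spaces, the criterion singles out those of $\mathcal C_\sigma$-spaces. Among finite-dimensional bodies, it singles out the products of simplices. Sign conditions of this type are classical in uniform approximation, where they appear as betweenness properties [2, 8]. The new point is that their validity for all regular sets forces a Banach space to be a $\mathcal C_\sigma$-space.

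Our second aim is to settle Question 2. Section 4 gives a closed bounded regular set in $L^1[0,1]$ with a point that satisfies the Papini condition but misses the optimal distance by any prescribed factor. We then characterize the strictly convex bodies for which no counterexample exists. We also show that, for σ-finite $\mu$, the space $L^q(\mu)$ contains a counterexample exactly when $q=1$ and $\mu$ is not purely atomic.

## 2 Preliminaries

For $f\in X^*$ put $p^\circ(f)=\sup_C f$. The polar $C^\circ=\{f:p^\circ(f)\le1\}$ is weak\*-compact, and $p^\circ=1$ at its extreme points. Let $T$ be the weak\*-closure of $\operatorname{ext}C^\circ$. For $v\in X$ let
$$\Sigma_v=\{f\in C^\circ:f(v)=p(v)\},\qquad \mathcal E_v=\operatorname{ext}\Sigma_v=\Sigma_v\cap\operatorname{ext}C^\circ .$$
A nonempty weak\*-closed set $A\subseteq C^\circ$ determines the open convex cone
$$K_A=\{h\in X:\max_{f\in A}f(h)<0\},$$
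which may be empty. We abbreviate $K_{\Sigma_v}$ to $K_v$. The maximum over $\Sigma_v$ is attained on $\mathcal E_v$.

For $v\ne0$ put
$$B_v=\{h:p(v+h)<p(v)\}=-v+p(v)\operatorname{int}C.$$
The derivative of $p$ at $v$ in the direction $h$ is $\max_{f\in\Sigma_v}f(h)$; see [13]. Hence
$$B_{\lambda v}=\lambda B_v\quad(\lambda>0),\qquad K_v=\bigcup_{\lambda>0}B_{\lambda v}. \tag{2.1}$$

The following are Definitions 3.3 and 3.4 of [11] in this notation. We omit the prefix τ_C.

**Definition 2.1.** *Let $g_0\in G$ and $x\in X$.*

**(a)** *The pair $(x,g_0)$ satisfies the Kolmogorov condition (KC) if $(G-g_0)\cap K_{g_0-x}=\emptyset$.*

**(b)** *It satisfies the Papini condition (PC) if $f(g-g_0)\ge0$ for all $g\in G$ and $f\in\Sigma_{g-x}$.*

**(c)** *The point $g_0$ is regular with respect to $x$ if, for each weak\*-closed $A$ with $\mathcal E_{g_0-x}\subseteq A\subseteq T$ and $(G-g_0)\cap K_A\neq\emptyset$, there are $g_n\in G$ with $g_n\to g_0$ and*
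$$f(g_n-x)<p(g_0-x),\quad\forall f\in A,\ \forall n.$$
*It is strongly regular if the same holds with these inequalities replaced by $g_n-g_0\in K_A$.*

*The set $G$ is (strongly) regular if all its points are (strongly) regular with respect to all $x$.*

**Proposition 2.1** ([11, Theorem 3.1 and Corollary 3.1]).

**(i)** *The KC implies $g_0\in\mathrm P^C_G(x)$, which implies the PC. For strongly regular $G$ the three statements are equivalent.*

**(ii)** *The set $G$ is regular if and only if $(x,g_0)$ satisfies the KC whenever $g_0\in\mathrm P_G^C(x)$.*

By the same corollary, the regular sets are the τ_C-suns of [11]. Assertion (ii) says that $G$ is regular exactly when, for all $g_0\in G$ and $w\neq0$,
$$(G-g_0)\cap K_w\ne\emptyset\ \Longrightarrow\ (G-g_0)\cap B_w\neq\emptyset. \tag{2.2}$$
This is automatic at interior points of $G$.

We call $G$ *antiproximinal* if no point outside $G$ has a best approximation from $G$. Equivalently, the right-hand side of (2.2) always holds. Such sets are therefore regular.

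## 3 Bodies for which regular sets are strongly regular

**Definition 3.1.** *A weak\*-closed set $A\subseteq T$ is admissible if $K_A\ne\emptyset$ and $\mathcal E_v\subseteq A$ for some $v\ne0$.*

For example, the set
$$A(h,\varepsilon)=\{f\in T:f(h)\ge\varepsilon\}$$
is admissible whenever $0<\varepsilon\le p(h)$.

**Theorem 3.1.** *The following are equivalent.*

**(i)** *Every regular subset of $X$ is strongly regular.*

**(ii)** *For each admissible $A$ and each $h\in K_A$, there is $w\in\operatorname{bd}C$ with $A\subseteq\Sigma_w$ and $h\in K_w$.*

*Moreover, these conditions imply that $p^\circ=1$ on $T\setminus\{0\}$.*

*Proof.* **(ii)⟹(i).** Let $G$ be regular, let $A$ be admissible, and let $g_0,g\in G$ satisfy $g-g_0\in K_A$. Choose $w$ by (ii) for $h=g-g_0$. By (2.1) and (2.2), there are $g_n\in G$ with
$$g_n-g_0\in B_{w/n}\subseteq K_w\subseteq K_A.$$
Since $B_w$ is bounded, $g_n\to g_0$. The case $x=g_0$ of Definition 2.1(c) is vacuous, so $G$ is strongly regular.

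**(i)⟹(ii).** Fix an admissible $A$ and note that $0\notin A$. Put
$$N(A)=\{w\neq0:f/p^\circ(f)\in\Sigma_w\ \text{for all } f\in A\},\qquad V=\bigcup_{w\in N(A)}K_w.$$
Then $V$ is an open cone, possibly empty, contained in $K_A$.

If $w_1,w_2\in N(A)$, then $\Sigma_{w_1}\cap\Sigma_{w_2}\neq\emptyset$. Consequently $p(w_1+w_2)=p(w_1)+p(w_2)$ and $\Sigma_{w_1+w_2}=\Sigma_{w_1}\cap\Sigma_{w_2}$. Thus $w_1+w_2\in N(A)$ and $K_{w_1}\cup K_{w_2}\subseteq K_{w_1+w_2}$. This shows that $V$ is convex.

We claim that $V=K_A$. Suppose not. Since $\operatorname{int}\overline V=V$, the open cone $O=K_A\setminus\overline V$ is nonempty. Consider
$$G=\{0\}\cup(X\setminus\overline{K_A})\cup\{h\in O:\|h\|>1\}.$$
All nonzero points of $G$ are interior points. To check (2.2) at $0$, suppose that $G\cap B_w=\emptyset$. Then $B_w\subseteq\overline{K_A}$, so
$$p(w)p^\circ(f)-f(w)=\sup_{B_w}f\le0,\quad\forall f\in A.$$
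The reverse inequality always holds. Hence $w\in N(A)$, and $K_w\subseteq V$ misses $G$. So $G$ is regular.

However, $G\cap K_A$ is nonempty and does not accumulate at $0$. If $\mathcal E_v\subseteq A$, then $0$ is not strongly regular with respect to $-v$. This contradicts (i) and proves the claim.

Next let $f_0\in T\setminus\{0\}$ and choose $h$ with $f_0(h)>1$. By the claim, there is $w\in N(A(h,1))$ with $p(w)=1$. Thus $p^\circ(f)=f(w)$ on $A(h,1)$. The functional $f_0$ is a weak\*-limit of extreme points of $C^\circ$ lying in $A(h,1)$, and $f(w)=1$ at each of them. Therefore $p^\circ(f_0)=f_0(w)=1$.

It follows that $N(A)=\{w\ne0:A\subseteq\Sigma_w\}$ for every admissible $A$. The equality $V=K_A$ is now assertion (ii). □

Let $Q$ be a compact Hausdorff space and $\sigma:Q\to Q$ a continuous involution. The space
$$\mathcal C_\sigma(Q)=\{\varphi\in\mathcal C(Q):\varphi\circ\sigma=-\varphi\},$$
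with the supremum norm, is called a $\mathcal C_\sigma$-space; see [10]. Every space $\mathcal C(Q)$ is of this type, as one sees by interchanging two copies of $Q$.

Our first classification concerns norms. The last step of its proof adapts the Cramér–Wold argument [6].

**Theorem 3.2.** *Let $X$ be a real Banach space and $C$ its closed unit ball. Every regular subset of $X$ is strongly regular if and only if $X$ is linearly isometric to a $\mathcal C_\sigma$-space.*

*Proof.* "⟸". Let $X=\mathcal C_\sigma(Q)$. Each extreme point of the dual ball has the form $\pm\delta_t$, where $\delta_t$ is evaluation at $t$. Since $-\delta_t=\delta_{\sigma t}$ and $Q$ is compact, $T\subseteq\{\delta_t:t\in Q\}$.

Let $A$ be admissible and $h\in K_A$. Put $\varepsilon=-\max_{f\in A}f(h)$ and
$$w=\max\{-1,\min\{1,-h/\varepsilon\}\}\in X.$$
Then $\|w\|=1$ and $A\subseteq\Sigma_w$. If $\delta_t\in\mathcal E_w$, then $w(t)=1$ and so $h(t)\le-\varepsilon$. Thus $h\in K_w$, and Theorem 3.1 applies.

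"⟹". Define $\sigma f=-f$ on $T$. The map $h\mapsto(f\mapsto f(h))$ is an isometry of $X$ onto a closed subspace of $\mathcal C_\sigma(T)$. We show that it is surjective.

If it is not, some real Radon measure $\mu$ on $T$ annihilates $X$ but not $\mathcal C_\sigma(T)$. Passing to its odd part, we may assume that $\sigma_*\mu=-\mu$. In particular, $|\mu|(\{0\})=0$. We shall reach a contradiction by proving that $\mu=0$.

Call $h\in X$ *generic* if $|\mu|(\{f:f(h)=0\})=0$. For generic $h$ and large $n$, Theorem 3.1 gives unit vectors $w_n$ with $f(w_n)=1$ on $A(h,1/n)$. By symmetry, $f(w_n)\to\operatorname{sgn}f(h)$ whenever $f\in T$ and $f(h)\neq0$. Dominated convergence yields
$$\int_T\operatorname{sgn}f(h)\,d\mu(f)=0\quad\text{for generic }h. \tag{3.1}$$

Generic vectors exist. Indeed, $|\mu|$ is carried by a countable union of compact subsets of $T\setminus\{0\}$. This union is covered by countably many open sets $\{f:f(h_j)\neq0\}$ with $\|h_j\|=1$. Put $h(t)=\sum_jt^jh_j$ for $0<t<1$. For $|\mu|$-almost every $f$, the function $t\mapsto f(h(t))$ is analytic and not identically zero. By Fubini's theorem, $h(t)$ is generic for almost every $t$.

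Fix a generic $h_0$, and put
$$H=\{f\in T:f(h_0)>0\},\qquad R_h(f)=f(h)/f(h_0)\quad(f\in H,\ h\in X).$$
The measure and the integrand in (3.1) are both odd, so (3.1) remains true with $H$ in place of $T$. Taking $h=h_0$ gives $\mu(H)=0$.

For any $h\in X$, the vector $h-sh_0$ is generic for all but countably many $s\in\mathbb R$. For such $s$, the numbers $\mu(\{R_h>s\})$ and $\mu(\{R_h<s\})$ are equal by (3.1), and their sum is $\mu(H)=0$. Hence both vanish. The image of $\mu|_H$ under $R_h$ is therefore zero, and
$$\int_He^{iR_h}\,d\mu=0,\quad\forall h\in X. \tag{3.2}$$

Let $\mathbb T$ be the unit circle, and define the continuous map $\Phi:H\to\mathbb T^X$ by $\Phi(f)=(e^{iR_h(f)})_{h\in X}$. If $\Phi(f)=\Phi(f')$, then scaling $h$ shows that $R_h(f)=R_h(f')$ for all $h$. Thus $f$ and $f'$ are positively proportional. Both have norm one by Theorem 3.1, so $\Phi$ is injective.

Since $R_h$ is linear in $h$, (3.2) says that all Fourier coefficients of the Radon measure $\Phi_*(\mu|_H)$ vanish. This measure is therefore zero. By injectivity, $\mu$ vanishes on every compact subset of $H$. Hence $\mu|_H=0$, and oddness gives $\mu=0$. □

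In finite dimensions, symmetry can be dropped.

**Theorem 3.3.** *Let $\dim X=n<\infty$. Every regular subset of $X$ is strongly regular if and only if $C$ is affinely equivalent to a Cartesian product of simplices.*

*Proof.* "⟸". Here $T$ consists of the normalized facet functionals of $C$. It splits into sets $T_i$, one for each factor, and $0\in\operatorname{conv}T_i$. Thus an admissible set $A$ contains no $T_i$ entirely.

Every proper subfamily of the facets of a simplex is exactly the family of facets through some point of the simplex. Hence there is $w\in\operatorname{bd}C$ with $\mathcal E_w=A$. Then $K_w=K_A$, and Theorem 3.1 applies.

"⟹". Let $\Gamma$ be the set of exposed points of $C^\circ$, that is, of those $e$ with $\Sigma_v=\{e\}$ for some $v$. By Straszewicz's theorem [14, Theorem 18.6], $C^\circ$ is the closed convex hull of $\Gamma$. A nonempty finite set $A\subseteq\Gamma$ with $0\notin\operatorname{conv}A$ is admissible. We claim that it is linearly independent.

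Otherwise there is a nontrivial relation
$$\sum_{f\in A_1}a_ff=\sum_{f\in A_2}a_ff \tag{3.3}$$
with disjoint $A_1,A_2\subseteq A$ and all $a_f>0$. By Theorem 3.1, choose $w\in\operatorname{bd}C$ with $A\subseteq\Sigma_w$. Evaluation at $w$ gives $\sum_{A_1}a_f=\sum_{A_2}a_f$, so both sets are nonempty.

Take $e\in A_2$ and $v$ with $\Sigma_v=\{e\}$. The vector $h=v-e(v)w$ lies in $K_{A_1}$, and $e(h)=0$. Theorem 3.1 gives $w'\in\operatorname{bd}C$ with $A_1\subseteq\Sigma_{w'}$ and $h\in K_{w'}$. In particular, $e(w')<1$. Evaluating (3.3) at $w'$ now gives $\sum_{A_1}a_f<\sum_{A_2}a_f$. This contradiction proves the claim.

Among any $2n+1$ nonzero functionals, some $n+1$ lie in an open half-space bounded by a hyperplane through $0$. So the claim gives $|\Gamma|\le2n$, and $C^\circ=\operatorname{conv}\Gamma$.

Let $\Delta\subseteq\Gamma$ be any basis of $X^*$, and let $e\in\Gamma\setminus\Delta$. The claim gives $0\in\operatorname{conv}(\Delta\cup\{e\})$, whence
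$$e=-\sum_{b\in\Delta}c_{e,b}\,b\quad\text{with all }c_{e,b}\ge0. \tag{3.4}$$

Put $\Delta_e=\{b:c_{e,b}>0\}$. These sets are pairwise disjoint. Indeed, suppose that $b\in\Delta_e\cap\Delta_{e'}$ with $e\neq e'$. In the basis $(\Delta\setminus\{b\})\cup\{e\}$, the $e$-coordinate of $e'$ is $c_{e',b}/c_{e,b}>0$, contrary to (3.4) for that basis.

The sets $\Delta_e$ also cover $\Delta$. Otherwise some coordinate would be nonnegative on $C^\circ$, although $0\in\operatorname{int}C^\circ$.

In the coordinates $t_b=b(x)$, the body $C$ is therefore the product, over $e\in\Gamma\setminus\Delta$, of the simplices
$$\Big\{(t_b)_{b\in\Delta_e}:\ t_b\le1\ \text{for all } b\in\Delta_e,\ \ \sum_{b\in\Delta_e}c_{e,b}t_b\ge-1\Big\}.\qquad\square$$

**Remark 3.1.** Non-closed sets are needed in these classifications. For instance, closed regular subsets of a finite-dimensional Euclidean space are convex by [11, Theorem 4.1], and hence strongly regular. Nevertheless, Question 1 has a negative answer even for closed sets in dimension three.

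**Example 3.1.** Let $C$ be the unit ball of $\ell^1_3$. Put $f_1=(1,0,0)$, $f_2=(1,\frac12,0)$ and
$$U=\{f_1<0\}\cap\{f_2<0\},\qquad G=X\setminus U.$$
Suppose that $g\in G$ and $g+B_w\subseteq U$. Then $f_1(g),f_2(g)\le0$, and $f_i(g)=0$ for some $i$. Thus $f_i<0$ on $B_w$, which gives $f_i(w)=\|w\|$. Hence $w$ is a positive multiple of $(1,0,0)$, and
$$g+K_w=g+\{h:h_1+|h_2|+|h_3|<0\}\subseteq U.$$
By (2.2), $G$ is regular.

Now take $g_0=(0,-1,0)$ and the admissible set $A=\{(1,1,1),(1,-1,-1)\}$. Then $K_A=\{h:h_1+|h_2+h_3|<0\}$, and $g_0+K_A$ contains $(-1,2,-3)\in G$. Near $g_0$, the set $G$ coincides with $\{f_1\ge0\}$, which misses $g_0+K_A$. So $G$ is not strongly regular.

## 4 The Papini condition for regular sets

**Definition 4.1.** *The body $C$ has the Papini property if the PC implies the KC for every regular set $G$, every $g_0\in G$ and every $x\in X$.*

For $v\neq0$ put
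$$W_v=\{h:f(h)<0\text{ for some }f\in\Sigma_{v+h}\}.$$
Then $W_{\lambda v}=\lambda W_v$ for $\lambda>0$. For $x\ne g_0$, the PC says that $(G-g_0)\cap W_{g_0-x}=\emptyset$.

**Proposition 4.1.** **(i)** *Suppose that for all $v\in\operatorname{bd}C$ and $h\in K_v$ there is $w\neq0$ with $h\in K_w$ and $B_w\subseteq W_v$. Then $C$ has the Papini property.*

**(ii)** *Suppose that an open set $\Omega$ misses some $W_v$ and meets every $B_w$. Then $C$ does not have the Papini property.*

*Proof.* **(i)** By scaling, the hypothesis holds for all $v\neq0$. Let $G$ be regular and suppose that the KC fails for $(x,g_0)$. With $v=g_0-x$, pick $h\in(G-g_0)\cap K_v$ and a corresponding $w$. By (2.2), $G-g_0$ meets $B_w\subseteq W_v$. Hence the PC fails.

**(ii)** The set $\{0\}\cup\Omega$ is antiproximinal, hence regular. The pair $(-v,0)$ satisfies the PC but not the KC. □

To obtain a closed counterexample, we replace $\Omega$ by a sequence of small closed antiproximinal sets. Such sets are surveyed in [5]; bounded ones cannot exist in spaces with the Radon–Nikodým property [1]. They serve only as a tool here, and the next two lemmas are included to keep the proof self-contained. We write $|S|$ for Lebesgue measure and $\chi_S$ for the indicator of $S$.

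**Lemma 4.1.** *There is a nonempty family $\mathcal S$ of measurable subsets of $[0,1]$ with the following properties.*

**(i)** *$|S\triangle S'|\ge1/10$ for distinct $S,S'\in\mathcal S$.*

**(ii)** *For each $S\in\mathcal S$ and each measurable $E\subseteq[0,1]$ with $|E|>7/8$, there is $S'\in\mathcal S$ such that*
$$\int_E(\chi_{S'}-\chi_S)>\int_{[0,1]\setminus E}|\chi_{S'}-\chi_S|.$$

*Proof.* Call a subset of $[0,1]$ elementary if it is a finite union of intervals with rational ends. All members of $\mathcal S$ will be elementary, with measure in $[1/4,1/2)$.

Start with $[0,1/4]$. We treat one pair $(S,D)$ at a time, where $S$ is already constructed and $D$ is elementary with $|D|\ge7/8$. The countably many tasks are ordered so that each is eventually treated. For the current pair put
$$\gamma=\tfrac12\big(\tfrac12-|S|\big),\qquad\theta=\frac{|S\cap D|+\gamma}{|D|}\in\Big[\frac18,\frac47\Big].$$

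Divide $D$ into finitely many rational intervals on which the indicators of all previously constructed sets are a.e. constant. Let $S'$ agree with $S$ outside $D$ and occupy the initial proportion $\theta$ of each of these intervals. Add $S'$ to the family.

We have $|S'|=|S|+\gamma\in[1/4,1/2)$. Also, $S'$ differs from each earlier set on a set of measure at least $|D|/8>1/10$. This proves (i).

Given $S$ and $E$, choose an elementary $D$ with $|D|\ge7/8$ and $|D\setminus E|<\gamma/2$. This is possible because $\gamma$ depends only on $S$. For the resulting $S'$, the function $\chi_{S'}-\chi_S$ is supported on $D$, is bounded by $1$ in modulus and has integral $\gamma$. The left side of (ii) therefore exceeds $\gamma/2$, and the right side is less than $\gamma/2$. □

**Lemma 4.2.** *The space $L^1[0,1]$ contains a nonempty closed antiproximinal set $M$ with $\|m\|_\infty\le1$ for all $m\in M$.*

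*Proof.* Enumerate as $(I_k,\kappa_k)$ all pairs consisting of a dyadic subinterval of $[0,1]$ and a sign. Put $r_1=1/2$ and $r_{k+1}=r_k|I_k|/100$. Let $S[I]$ denote the image of $S$ under the increasing affine map of $[0,1]$ onto $I$. Define
$$M=\Big\{\sum_{k\ge1}\kappa_kr_k\chi_{S_k[I_k]}:\ S_k\in\mathcal S\Big\}.$$
The uniform bound is clear.

If two sequences $(S_k)$ first differ at the index $k$, the distance between their sums is at least
$$r_k|I_k|/10-\sum_{j>k}r_j\ge r_k|I_k|/20.$$
Along a Cauchy sequence in $M$, each coordinate $S_k$ is therefore eventually constant. The limit is the sum given by these eventual values, so $M$ is closed.

Let $m\in M$ and $w\neq0$. Choose a sign $\kappa$ and $\delta>0$ such that $F=\{\kappa w<-\delta\}$ has positive measure. By the Lebesgue density theorem, there is $k$ with
$$\kappa_k=\kappa,\qquad r_k<\delta,\qquad|F\cap I_k|>\tfrac78|I_k|.$$
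By Lemma 4.1(ii), changing only $S_k$ produces $m'=m+\kappa r_kd\in M$, where $|d|\le1$ and $\int_Fd>\int_{F^c}|d|$. On $F$ we have $|w+\kappa r_kd|=|w|-r_kd$. Hence
$$\|w+m'-m\|-\|w\|\le-r_k\int_Fd+r_k\int_{F^c}|d|<0.$$
Thus $M-m$ meets $B_w$. □

We can now answer Question 2.

**Theorem 4.1.** *Let $C$ be the unit ball of $L^1[0,1]$, let $x=-\mathbf 1$, and let $0<\eta<1$. There is a closed, uniformly bounded, regular set $G$ containing $0$ such that*
$$f(g)>0,\quad\forall g\in G\setminus\{0\},\ \forall f\in\Sigma_{g-x}, \tag{4.1}$$
*and $0<\operatorname{dist}(x,G)\le\eta\|0-x\|$. In particular, $(x,0)$ satisfies the PC, but $0\notin\mathrm P^C_G(x)$ and the KC fails.*

*Proof.* Put
$$\Omega=\{h:\|\mathbf 1+h\|+2|\{h<-1\}|>1\}.$$
The map $h\mapsto|\{h<-1\}|$ is lower semicontinuous on $L^1$, so $\Omega$ is open. Every $f\in\Sigma_{\mathbf 1+h}$ satisfies $|f|\le1$ and equals $-1$ a.e. on $\{h<-1\}$. Hence, for $h\in\Omega$,
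$$f(h)=\|\mathbf 1+h\|-\int_0^1f\ \ge\ \|\mathbf 1+h\|-1+2|\{h<-1\}|>0. \tag{4.2}$$

We first find a null sequence in $\Omega$ that meets every $B_w$. For $n\ge2$, let $J$ be a dyadic interval of length $4^{-n}$, and let $I\supseteq J$ be the dyadic interval of length $2^{-n}$. Put
$$\varepsilon_n=\frac{2-1/n}{2^n-1},\qquad u_J=2^{-n}\chi_J,\qquad z_J=-2\chi_J-\varepsilon_n\chi_{I\setminus J}. \tag{4.3}$$
Clearly $u_J\in\Omega$. Since $\varepsilon_n<1$ and $\varepsilon_n|I\setminus J|=(2-1/n)|J|$, we have
$$\|\mathbf 1+z_J\|+2|\{z_J<-1\}|=1+|J|/n,$$
so $z_J\in\Omega$ as well. Arrange all the $u_J$ and $z_J$, together with $-(1+\eta)\mathbf 1\in\Omega$, in a sequence $(h_j)$. Then $\|h_j\|\to0$ and $\|h_j\|_\infty\le2$.

Let $w\neq0$. For some $\delta\in(0,1)$, one of the sets $\{w<-\delta\}$ and $\{w>\delta\}$ has positive measure. Call it $F$, and let $J\subseteq I$ shrink to a density point of $F$.

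In the first case, for large $n$,
$$\|w+u_J\|-\|w\|\le2^{-n}(|J\setminus F|-|J\cap F|)<0.$$
In the second case, $|w-2|-|w|\le2-2\delta$ on $F$. Once $\varepsilon_n<\delta$, we get
$$\|w+z_J\|-\|w\|\le(2-2\delta)|J|+2|J\setminus F|-\varepsilon_n|I\setminus J|+2\varepsilon_n|I\setminus F|.$$
Since $\varepsilon_n|I|=O(|J|)$, the right side is $(-2\delta+o(1))|J|$. In both cases $B_w$ contains some $h_j$.

Take $M$ from Lemma 4.2 and fix $m_0\in M$. Choose $0<\rho_j\le2^{-j}$ so small that
$$M_j=h_j+\rho_j(M-m_0)\subseteq\Omega,$$
and define
$$G=\{0\}\cup\bigcup_jM_j.$$

The sets $M_j$ are closed and shrink to $0$, so $G$ is closed. Its elements are bounded by $3$ in modulus. Each $M_j$ is antiproximinal, and $G$ meets every $B_w$ because it contains all the $h_j$. Thus $G$ is antiproximinal, hence regular.

Inequality (4.2) gives (4.1). Finally, $x\notin\Omega\cup\{0\}$ and $-(1+\eta)\mathbf 1\in G$, so $0<\operatorname{dist}(x,G)\le\eta$. □

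**Remark 4.1.** The set in Theorem 4.1 is regular at every point with respect to every element of $X$, which is more than Question 2 assumes. It is not an existence set, and the question does not require it to be one.

We turn to strictly convex bodies, that is, those whose boundary contains no nondegenerate segment. For distinct $u,v\in\operatorname{bd}C$, the function $t\mapsto p(v+t(u-v))$ then has a unique minimizer $t(v,u)\in(0,1)$. Put
$$\beta(v)=\inf\{t(v,u):u\in\operatorname{bd}C,\ u\neq v\}.$$
For the unit ball of an inner product space, $t(v,u)=1/2$. Spheres with this midpoint property were studied by Gurariĭ and Sozonov [9].

**Theorem 4.2.** *A strictly convex body $C$ has the Papini property if and only if $\beta(v)>0$ for every $v\in\operatorname{bd}C$.*

*Proof.* "⟸". Fix $v\in\operatorname{bd}C$ and put $\lambda=\beta(v)$. Every $h\in\lambda B_v$ has the form $s(u-v)$, where $u\in\operatorname{bd}C\setminus\{v\}$ and $0<s<\lambda\le t:=t(v,u)$. For $f\in\Sigma_{v+h}$,
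$$(t-s)f(u-v)\le p(v+t(u-v))-p(v+h)<0.$$
Thus $B_{\lambda v}\subseteq W_v$. Proposition 4.1(i) applies with $w=\lambda v$.

"⟹". Suppose that $\beta(v)=0$, and consider the open set
$$\Omega=\{h:p(v+sh)<p(v+h)\text{ for some }s\in[0,1)\}.$$
For such $h$ and $s$, each $f\in\Sigma_{v+h}$ satisfies
$$(1-s)f(h)\ge p(v+h)-p(v+sh)>0.$$
Hence $\Omega\cap W_v=\emptyset$. By Proposition 4.1(ii), it remains to show that $\Omega$ meets every $B_w$.

If $w=\lambda v$ with $\lambda>0$, choose $u$ and $s$ with $t(v,u)<s<\min\{\lambda,1\}$. Then $s(u-v)\in B_w\cap\Omega$.

Otherwise take $f\in\Sigma_v$. Strict convexity gives $f(w)<p(w)$. Choose $r$ with $\max\{0,f(w)\}<r<p(w)$, and put $h=rv-w\in B_w$. Then
$$p(v+h)\ge1+r-f(w)>p(v),$$
so $h\in\Omega$. □

The criterion can fail for a norm on the plane.

**Example 4.1.** Let $\theta_n=2^{-n^2}$, $u_n=(\cos\theta_n,\sin\theta_n)$ and $v=(1,0)$. For each $n\ge1$, replace the arc of the unit circle between $u_{n+1}$ and $u_n$ by a flatter circular arc with the same ends. Choose it so that its outer normal angles lie within $\theta_{n+1}/4$ of $(\theta_n+\theta_{n+1})/2$. Make the same change to the antipodal arcs. The resulting curve bounds a symmetric strictly convex body.

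The direction with angle $\theta_n/2$ is an outer normal at $u_{n+1}$, and it is perpendicular to the chord $[v,u_n]$. So the norm on this chord is minimized on the ray through $u_{n+1}$. Consequently
$$t(v,u_n)\le\sin\theta_{n+1}/\sin\theta_n\to0,$$
and $\beta(v)=0$.

The last result locates Theorem 4.1 within the Lebesgue scale.

**Theorem 4.3.** *Let $\mu$ be a nonzero σ-finite measure and $1\le q\le\infty$. The unit ball of the real space $L^q(\mu)$ has the Papini property if and only if $q>1$ or $\mu$ is purely atomic.*

*Proof.* **The case $q=\infty$.** The space is isometric to some $\mathcal C(Q)$. Apply Theorem 3.2 and Proposition 2.1(i).

**The case $1<q<\infty$.** Let $\psi(a)=|a|^q$, and define $\xi(a)\in(0,1)$ by
$$\psi'(a+\xi(a))=\psi(a+1)-\psi(a).$$
The function $\xi$ is continuous. For large $|a|$, its defining equation reads
$$\int_0^{\xi(a)}\psi''(a+s)\,ds=\int_0^1(1-s)\psi''(a+s)\,ds.$$
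As $|a|\to\infty$, the ratio $\psi''(a+s)/\psi''(a)$ tends to $1$ uniformly for $s\in[0,1]$, so $\xi(a)\to1/2$. Therefore $\lambda=\inf\xi>0$. By monotonicity of $\psi'$ and homogeneity,
$$\psi'(a+\lambda b)\,b\le\psi(a+b)-\psi(a),\quad\forall a,b\in\mathbb R.$$

For $h\in B_v$, integration gives $\int\psi'(v+\lambda h)h\,d\mu<0$. In particular $v+\lambda h\neq0$, and its norming functional is a positive multiple of $\psi'(v+\lambda h)$. Hence $B_{\lambda v}\subseteq W_v$, and Proposition 4.1(i) applies.

**The case $q=1$ with $\mu$ purely atomic.** We may take $X$ to be $\ell^1$ over a finite or countable set. For $v\neq0$ and $F\subseteq\operatorname{supp}v$, put
$$L_F(z)=\sum_{i\in F}(\operatorname{sgn}v_i)z_i+\sum_{i\notin F}|z_i|.$$
If $h\in K_v$, then $L_{\operatorname{supp}v}(h)<0$. So $L_F(h)<0$ for some finite nonempty $F$.

Let $w=\varepsilon v\chi_F$, with $\varepsilon>0$ so small that $2\|w\|<\min_{i\in F}|v_i|$. Then $K_w=\{L_F<0\}$ contains $h$. If $z\in B_w$, then $\|z\|<2\|w\|$, so $v+z$ has the same signs as $v$ on $F$. Thus $f(z)\le L_F(z)<0$ for every $f\in\Sigma_{v+z}$. Hence $B_w\subseteq W_v$, and Proposition 4.1(i) applies again.

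**The case $q=1$ with $\mu$ not purely atomic.** Choose an atomless set $Z$ with $0<\mu(Z)<\infty$. Put $v=\chi_Z$ and
$$\Omega=\{h:\|v+h\|+2\mu(Z\cap\{h<-1\})>\mu(Z)\}.$$
This set is open, and the computation (4.2) shows that it misses $W_v$.

Let $w\neq0$, and put $D=\{w<0\}\cup Z^c$. If $h=-w\chi_D$ is nonzero, then $h\in B_w$. Moreover $\|v+h\|=\mu(Z)+\|h\|$, so $h\in\Omega$.

Otherwise $I=Z\cap\{w>\delta\}$ has positive measure for some $\delta\in(0,1)$. Take $n\ge2$ with $\varepsilon_n<\delta$ and $1/n<2\delta$. Choose $J\subseteq I$ with $\mu(J)=2^{-n}\mu(I)$, and define $z_J$ by (4.3). As before, $z_J\in\Omega$, while
$$\|w+z_J\|-\|w\|\le(1/n-2\delta)\mu(J)<0.$$
Thus $\Omega$ meets every $B_w$, and Proposition 4.1(ii) finishes the proof. □

## References

[1] V. S. Balaganskii, Antiproximinal sets in spaces of continuous functions, Math. Notes 60 (1996) 485–494.

[2] D. Braess, Nonlinear Approximation Theory, Springer-Verlag, 1986.

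[3] B. Brosowski, F. Deutsch, On some geometric properties of suns, J. Approx. Theory 10 (1974) 245–267.

[4] B. Brosowski, R. Wegmann, Charakterisierung bester Approximationen in normierten Vektorräumen, J. Approx. Theory 3 (1970) 369–397.

[5] S. Cobzaş, Antiproximinal sets in Banach spaces, Acta Univ. Carolin. Math. Phys. 40 (1999), no. 2, 43–52.

[6] H. Cramér, H. Wold, Some theorems on distribution functions, J. London Math. Soc. 11 (1936) 290–294.

[7] F. S. De Blasi, J. Myjak, On a generalized best approximation problem, J. Approx. Theory 94 (1998) 54–72.

[8] C. B. Dunham, Chebyshev approximation by families with the betweenness property, Trans. Amer. Math. Soc. 136 (1969) 151–157.

[9] N. I. Gurariĭ, Yu. I. Sozonov, Normed spaces in which the unit sphere has no bias, Math. Notes 7 (1970) 187–189.

[10] M. Jerison, Characterizations of certain spaces of continuous functions, Trans. Amer. Math. Soc. 70 (1951) 103–113.

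[11] X.-F. Luo, C. Li, J.-C. Yao, Anisotropic best τ_C-approximation in normed spaces, Optimization 60 (2011).

[12] P. L. Papini, Approximation and norm derivatives in real normed spaces, Resultate Math. 5 (1982) 81–94.

[13] R. R. Phelps, Convex Functions, Monotone Operators and Differentiability, 2nd ed., Lecture Notes in Math. 1364, Springer-Verlag, 1993.

[14] R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[15] S. Y. Xu, C. Li, W. S. Yang, Nonlinear Approximation Theory in Banach Spaces, Science Press, Beijing, 1997 (in Chinese).
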